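\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\term}[1]{\textbf{#1}}
\newcommand{\cc}[1]{\textup{(\textsc{c#1})}}
\newcommand{\qeddef}{\hfill${\scriptstyle\spadesuit}$}
\newcommand{\qedthm}{\hfill${\scriptstyle\blacksquare}$}
\newcommand{\qedexa}{\hfill${\scriptstyle\blacklozenge}$}

\begin{document}

\title{Measuring Finite Majorities by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Moss and Pedersen showed that the strict majorities of a finite social decision frame can be represented by positive integer weights if and only if the frame is coherent. Their proof rests on a separation theorem for polyhedra. This paper gives a short, self-contained proof that starts from a formula. A bump is placed at each point of a set of integer vectors determined by the frame, and the gradient of the resulting function is averaged. For a coherent frame, the fundamental theorem of calculus shows that this average is a representing vector of positive real weights. Integer weights follow by rational approximation. The argument invokes no separation theorem or theorem of the alternative, and it involves no optimization or induction.
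\end{abstract}

\maketitle

\section{Introduction}

A committee may know which of its coalitions \emph{carry the vote} although nobody has assigned a number to any member. It is natural to ask whether numbers lie behind these judgments all the same. Can the members be weighted so that a coalition carries the vote exactly when it outweighs the rest?

\citet{MP} answer this question for finite electorates. They isolate a counting condition, \emph{coherence}, and prove that it holds exactly when suitable positive integer weights exist (their Lemma~3.3 and Theorem~3.7). This is the main theorem of their paper, and the completeness of their logic of ``most'' is deduced from it. Necessity is a double count. For sufficiency they translate coherence into the disjointness of a cone and a polytope, and the weights are then supplied by a separation theorem of \citet{Goldman}.

Our contribution is a simpler proof of the same theorem, in which separation is replaced by one integral. Here is the idea. Record each majority and each tie as a vector of votes $\pm1$, and each voter as a unit vector. Let $C$ be the set of all sums of these vectors. Translation by any one of them, say $g$, moves $C$ into itself. If $g$ is a tie, no point of $C$ is lost. If $g$ is a majority or a voter, coherence says that the origin is lost. Now put a bump on every point of $C$, and call the sum of the bumps $f$. The difference $f(y)-f(y-g)$ then consists of the bumps at the lost points. This difference is also the inner product of $g$ with the average of $\nabla f$ along a segment. If we average $\nabla f$ along all of these segments in turn, we get a single vector whose inner product with every $g$ has the right sign. Its coordinates are the weights.

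Section~\ref{sec:frames} fixes terminology. Section~\ref{sec:coherence} gives the formula, states the results, and compares the argument with earlier ones. Appendix~\ref{app:prelim} collects the elementary facts that are used, and Appendix~\ref{app:proofs} contains the complete proofs.

\section{Frames, Weights \& Margins}
\label{sec:frames}

We use the terminology of \citet{MP}. A \term{finite (social decision) frame} $(W,\M)$ consists of a finite nonempty set $W$ of \term{voters} and an arbitrary family $\M$ of subsets of $W$, its \term{majorities}. Write $A^c$ for $W\setminus A$. The \term{ties} of the frame are the members of
\[
\HH \;=\; \{A\subseteq W : A\notin\M \text{ and } A^c\notin\M\}.
\]
The complement of a tie is again a tie.

A vector $\mu\in\R^W$ of weights gives each $A\subseteq W$ the weight $\mu(A)=\sum_{w\in A}\mu(w)$. It \term{represents} the frame if
\[
\M\;=\;\{A\subseteq W:\mu(A)>\tfrac12\mu(W)\}.
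\]
The frame is \term{measurable} if it is represented by a vector of positive integers.

Let $e_w$ be the unit vector at $w$, and let $v_A$ be the vector equal to $1$ on $A$ and to $-1$ on $A^c$. Then
\[
v_{A^c}=-v_A,\qquad \mu\cdot e_w=\mu(w),\qquad \mu\cdot v_A=\mu(A)-\mu(A^c).
\]
We call $\mu\cdot v_A$ the \term{margin} of $A$. Thus $\mu$ represents the frame when the majorities are exactly the sets with positive margin. Inequalities between vectors are read coordinatewise.

\begin{exa}[A Powerless Voter]
\label{exa:null}
Take $W=\{1,2,3\}$ and $\M=\{\{1,2\},W\}$, as in \citet[Example~3.5]{MP}. The weights $(1,1,0)$ represent this frame. Both $\{1\}$ and $\{1,3\}$ are ties, so every representing vector gives voter $3$ weight zero. The frame is therefore not measurable.\qedexa
\end{exa}

\section{Coherence and the Average Gradient}
\label{sec:coherence}

\begin{defn}[Coherence; \citealp{MP}]
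A finite frame is \term{coherent} if every sequence $A_1,\dots,A_n$ of subsets of $W$, with $n\geq1$ and repetitions allowed, that satisfies
\begin{itemize}
\item[\cc1] each $A_i$ lies in $\M\cup\HH$, and
\item[\cc2] each voter belongs to at most $n/2$ of the $A_i$,
\end{itemize}
also satisfies
\begin{itemize}
\item[\cc3] each $A_i$ lies in $\HH$, and
\item[\cc4] each voter belongs to exactly $n/2$ of the $A_i$.\qeddef
\end{itemize}
\end{defn}

In vector notation, \cc2 is $\sum_i v_{A_i}\leq0$ and \cc4 is $\sum_i v_{A_i}=0$.

\begin{lem}
\label{lem:necessary}
If a finite frame is measurable, then it is coherent.\qedthm
\end{lem}

For the converse we attach a vector to every finite frame, coherent or not.

\begin{defn}[Average Gradient]
\label{defn:gamma}
Let $g_1,\dots,g_k$ list the vectors $v_A$ for $A\in\M\cup\HH$ and the vectors $e_w$ for $w\in W$. Let $C\subseteq\Z^W$ be the set of their linear combinations with nonnegative integer coefficients. In particular, $0\in C$ and $C$ is closed under addition. For $x\in\R^W$, with Euclidean norm $|x|$, put
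\[
\varphi(x)=\bigl(\max\{0,\,1-|x|^2\}\bigr)^2
\qquad\text{and}\qquad
f(x)=\sum_{c\in C}\varphi(x-c).
\]
The \term{average gradient} of the frame is the vector
\begin{equation}
\label{eq:gamma}
\gamma\;=\;\int_{[0,1]^k}(\nabla f)(-t_1g_1-\dots-t_kg_k)\,dt_1\cdots dt_k
\end{equation}
in $\R^W$.\qeddef
\end{defn}

No question of convergence arises. The bump $\varphi$ is continuously differentiable and vanishes outside the unit ball. Since $C\subseteq\Z^W$, only finitely many terms of $f$ are nonzero on any bounded set, so $f$ is continuously differentiable too.

\begin{prop}
\label{prop:sign}
For every finite frame and each $g\in\{g_1,\dots,g_k\}$, we have $\gamma\cdot g=0$ if $-g\in C$, and $\gamma\cdot g>0$ if $-g\notin C$.\qedthm
\end{prop}

\begin{exa}[Two Equal Partners]
Let $W=\{1,2\}$ and $\M=\{W\}$. The ties are the two singletons, and $C=\{x\in\Z^2:x_1+x_2\geq0\}$. Translation by $v_{\{1\}}=(1,-1)$ maps $C$ onto itself, so $\gamma(1)=\gamma(2)$. Translation by $e_1$ loses the points with $x_1+x_2=0$, so $\gamma(1)>0$.\qedexa
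\end{exa}

Coherence is exactly the assertion that the second case of Proposition~\ref{prop:sign} applies to every majority and every voter. This gives the theorem of Moss and Pedersen, together with a formula for real weights.

\begin{thm}
\label{thm:main}
A finite frame is measurable if and only if it is coherent. In that case its average gradient has positive coordinates and represents it.\qedthm
\end{thm}

\subsection{Null voters and symmetric frames}

Two further facts can be read off from the proof. The first accounts for Example~\ref{exa:null}: the only role of \cc4 is to make the weights positive. The second is the May-type result of \citet[Proposition~3.8]{MP}. It holds because \eqref{eq:gamma} treats all voters alike.

\begin{cor}
\label{cor:extras}
Let $(W,\M)$ be a finite frame.
\begin{enumerate}
\item It is represented by a vector of nonnegative integers if and only if every sequence satisfying \cc1 and \cc2 satisfies \cc3.
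\item If it is coherent and every permutation of $W$ preserves $\M$, then $\M=\{A\subseteq W:|A|>|W|/2\}$.\qedthm
\end{enumerate}
\end{cor}

\subsection{Comparison with other proofs}

The closest work is \citet{MP}. Their proof shows that a rational cone misses a rational polytope, applies the theorem of \citet{Goldman}, and justifies using that theorem over $\Q$ by a model-theoretic transfer. They also sketch a route through Hahn's embedding theorem. \citet{FuZhao} had earlier characterized measurability by a condition tied to Farkas' lemma, and Moss and Pedersen show that this condition is equivalent to coherence. In both treatments the existence of the weights comes from a general theorem on linear inequalities. We keep the encoding of sets by vectors and the proof of Lemma~\ref{lem:necessary} from Moss and Pedersen, and we replace the existence argument.

Related criteria are due to \citet{KPS} and \citet{Scott} for comparative probability, and to \citet{Elgot} and \citet{TZ} for weighted voting with an arbitrary quota. The short proof of the latter criterion recalled by \citet[Section~2.1]{Han} also starts from the separation of convex hulls.

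The proof of Moss and Pedersen can be made self-contained by adding a proof of a theorem of the alternative. The geometric way is to take a nearest point in a finitely generated cone. One must first show that the cone is closed \citep[see][]{Kager}, and one must convert real coefficients into integer multiplicities before coherence applies. The algebraic way is by induction. The shortest such argument we know is that of \citet{Stiemke}, as presented by \citet[Section~5]{vonStengel}. Its inductive step has two cases, each with its own smaller system, and it uses the duality between row space and null space together with a perturbation.

The proof given here has no cone to close, no extremum to attain, and no smaller systems to solve. Coherence is applied in its original integer form, and a single identity handles majorities, ties, and the positivity of the weights. In exchange we use elementary calculus and a final rational approximation, neither of which is needed by an induction carried out over $\Q$.

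The \emph{existence} of a vector with the signs in Proposition~\ref{prop:sign} is classical: it is the theorem of \citet{Tucker} in the case of integer vectors. What we add is formula \eqref{eq:gamma} and the resulting proof, which we have not seen elsewhere. Two of its ingredients are borrowed. Averaging along a segment to turn a derivative into a difference is the device of Steklov means. With several segments it is the differentiation rule for box splines \citep{deBoorHollig}. Also, \citet{Owen} obtains the Shapley value of a game by integrating the gradient of a smooth extension of the game, although that value need not represent the game.

\section{Conclusion}

A coherent finite frame is represented by an explicitly defined vector, its average gradient, and checking this takes one application of the fundamental theorem of calculus. Finiteness and integrality each have a visible role: there are finitely many segments to average along, and the bumps are centered at lattice points. The completeness proof of \citet{MP} uses their representation theorem only through its statement, so the present argument can be substituted there without other changes.

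\appendix

\section{Technical Preliminaries}
\label{app:prelim}

From calculus we use that a continuous function on a cube may be integrated one variable at a time, in any order. We also use the fundamental theorem in the following form: for continuously differentiable $f:\R^W\to\R$ and $y,g\in\R^W$,
\begin{equation}
\label{eq:ftc}
\int_0^1(\nabla f)(y-tg)\cdot g\,dt\;=\;f(y)-f(y-g).
\end{equation}
The passage from real to integer weights is standard.

\begin{lem}
\label{lem:round}
Given $\gamma\in\R^W$ and $g_1,\dots,g_k\in\Z^W$, there is $\mu\in\Z^W$ such that each $\mu\cdot g_i$ has the same sign (positive, zero, or negative) as $\gamma\cdot g_i$.
\end{lem}

\begin{proof}
Consider those equations $x\cdot g_i=0$ which $\gamma$ satisfies. Their coefficients are integers, so their real solution space has a basis of rational vectors. Replace the coordinates of $\gamma$ in this basis by rationals so close to them that the finitely many nonzero numbers $\gamma\cdot g_i$ keep their signs. Then multiply by a positive integer to clear denominators.
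\end{proof}

\section{Proofs}
\label{app:proofs}

\subsection{Measurability implies coherence (Lemma~\ref{lem:necessary})}
\label{app:necessary}

Let positive weights $\mu$ represent the frame. Majorities have positive margin. A tie has margin zero, since neither it nor its complement has positive margin. Suppose that $A_1,\dots,A_n$ satisfies \cc1 and \cc2, and put $s=\sum_i v_{A_i}\leq0$. In the identity
\[
\sum_{i=1}^n\mu\cdot v_{A_i}\;=\;\sum_{w\in W}\mu(w)\,s(w),
\]
every term on the left is nonnegative and every term on the right is nonpositive. So all terms vanish. On the left this gives \cc3. On the right it gives \cc4, because each $\mu(w)$ is positive.\qed

\subsection{The signs of the average gradient (Proposition~\ref{prop:sign})}

Let $g=g_i$, and write $y=-\sum_{j\neq i}t_jg_j$. Take the inner product of \eqref{eq:gamma} with $g$ and integrate first in $t_i$. By \eqref{eq:ftc},
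\[
\gamma\cdot g\;=\;\int_{[0,1]^{k-1}}\bigl(f(y)-f(y-g)\bigr)\prod_{j\neq i}dt_j .
\]
Since $f(y-g)=\sum_{c\in C+g}\varphi(y-c)$ and $C+g\subseteq C$, the integrand is
\[
f(y)-f(y-g)\;=\sum_{c\,\in\, C\setminus(C+g)}\varphi(y-c).
\]
If $-g\in C$, then $C+g=C$, the sum is empty, and $\gamma\cdot g=0$. If $-g\notin C$, then $0\in C\setminus(C+g)$, so the integrand is at least $\varphi(y)$. This is a continuous nonnegative function of the $t_j$ which equals $1$ when they all vanish. Hence $\gamma\cdot g>0$.\qed

\subsection{Coherence implies measurability (Theorem~\ref{thm:main})}
\label{app:main}

Let the frame be coherent. Every $c\in C$ satisfies $c\geq v_{A_1}+\dots+v_{A_n}$ for some $n\geq0$ and $A_1,\dots,A_n\in\M\cup\HH$, as one sees by dropping the unit vectors from a sum that gives $c$. We apply Proposition~\ref{prop:sign} to the ties, the majorities, and the voters.

\begin{itemize}
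\item[(a)] Let $A\in\HH$. Then $-v_A=v_{A^c}\in C$, so $\gamma\cdot v_A=0$.
\item[(b)] Let $A\in\M$. If $-v_A\geq v_{A_1}+\dots+v_{A_n}$ with all $A_i\in\M\cup\HH$, then $A,A_1,\dots,A_n$ satisfies \cc1 and \cc2 and violates \cc3. So $-v_A\notin C$, and $\gamma\cdot v_A>0$.
\item[(c)] Let $w\in W$. If $-e_w\geq v_{A_1}+\dots+v_{A_n}$ with all $A_i\in\M\cup\HH$, then $n\geq1$, and $A_1,\dots,A_n$ satisfies \cc1 and \cc2 and violates \cc4. So $-e_w\notin C$, and $\gamma(w)>0$.
\end{itemize}

A set outside $\M\cup\HH$ is the complement of a majority, so its margin is negative by (b). Thus $\gamma$ has positive coordinates, and the sets with positive margin are exactly the majorities. The integer vector $\mu$ of Lemma~\ref{lem:round} has the same signs in (a)--(c), so it too is positive and represents the frame. Together with Lemma~\ref{lem:necessary}, this proves the theorem.\qed

\subsection{Null voters and symmetric frames (Corollary~\ref{cor:extras})}

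For (1), note that the derivation of \cc3 in \ref{app:necessary} needs only $\mu\geq0$. Conversely, (a) and (b) in \ref{app:main} do not use \cc4, and Proposition~\ref{prop:sign} gives $\gamma\geq0$ for every finite frame. So $\gamma$ is nonnegative and represents the frame, and the same holds for the integer vector of Lemma~\ref{lem:round}.

For (2), a permutation of $W$ acts on $\R^W$ as an orthogonal map $P$ which permutes the list $g_1,\dots,g_k$. Hence $PC=C$, $f\circ P=f$, and $(\nabla f)(Px)=P(\nabla f)(x)$. Applying $P$ to \eqref{eq:gamma} therefore only permutes the variables of integration, so $P\gamma=\gamma$. As this holds for every permutation, all coordinates of $\gamma$ are equal. By Theorem~\ref{thm:main} they are positive and $\gamma$ represents the frame.\qed

\end{document}
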